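# MIXED FRACTIONAL PACKING AND COVERING WITH VARIABLE RIGHT-HAND SIDES

Claude

*Autonomous unpublished manuscript*

**Abstract** Mixed fractional packing and covering problems can be solved approximately with a number of block solver calls that does not depend on the data. We ask what remains of this when the right-hand sides depend on the solution. The task is to find $x\in B$ with $f(x)\le(1+\epsilon)a(x)$ and $g(x)\ge(1-\epsilon)b(x)$, where $f,g$ are nonnegative and the $M$ components of $a$ and of $b$ take values in $[1,\rho]$. With $L=\ln(4\rho/\epsilon)$, we show that $O(\min\{ML,\ M^2\ln(L/\epsilon)\})$ calls to an approximate feasibility oracle suffice. For $M\ge2$ this is optimal up to a constant factor whenever $\epsilon\le1/M$ or $\ln\rho\ge M^2$, and up to a factor $O(\ln M)$ otherwise. The lower bound holds for randomized price-directive algorithms with an exact block solver. Thus for fixed $\epsilon$ and large $\rho$ the complexity is $\Theta(M^2\ln\ln\rho)$. We count only oracle calls and claim no polynomial bound on the work between them.

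**Keywords:** Price-directive decomposition, coordination complexity, generalized fractional programming.

## 1 Introduction

We consider the following problem $(VPC_\epsilon)$. Let $B$ be a nonempty convex compact set, let $\epsilon\in(0,1)$ and $\rho\ge1$, and let
$$f,g:B\to\mathbb R_+^M,\qquad a,b:B\to[1,\rho]^M$$
be continuous. The components of $f,b$ are convex and those of $g,a$ are concave. A point $x\in B$ is *feasible* if $f(x)\le a(x)$ and $g(x)\ge b(x)$. It is an *$\epsilon$-solution* if
$$f(x)\le(1+\epsilon)a(x),\qquad g(x)\ge(1-\epsilon)b(x).$$
We must find an $\epsilon$-solution or correctly report that there is no feasible point. We call $\rho$ the *spread*. No upper bound on $f$ or $g$ is given.

The case $\rho=1$ is the mixed fractional packing and covering problem. Jansen [10] solved it with $O(M\epsilon^{-2}\ln(M\epsilon^{-1}))$ calls to a block solver, independently of the width, and Diedrich and Jansen [7] improved this to $O(M(\ln M+\epsilon^{-2}\ln\epsilon^{-1}))$. Variable right-hand sides occur when a plan produces the resources that it consumes, as in von Neumann's growth model [13]. They also occur in generalized fractional programming [1, 5], where one bounds the largest ratio $f_m(x)/a_m(x)$. It is natural to ask whether width-independence survives in this setting, and if not, what replaces it.

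Two known methods apply. One can rewrite the constraints as $f_m+\rho-a_m\le\rho$ and $g_m+\rho-b_m\ge\rho$ and run the above algorithms with accuracy $\epsilon/\rho$, which costs a factor of about $\rho^2$. Or one can run a cutting plane method on the prices [12], which gives a bound of the type $M\ln(\rho/\epsilon)$.

Lower bounds for price-directive decomposition are due to Grigoriadis and Khachiyan [8] and to Klein and Young [11]. Like the bounds for general convex minimization [3, 12], they grow at most linearly with the dimension. The recent bounds of Diakonikolas and Kornowski [6] concern a different model, that of matrix-vector products.

**New Result:** A *coordinator* knows $M,\rho,\epsilon$. It sends prices $p,q\in\mathbb R_+^M$ to a block solver and receives a point $\hat x\in B$ together with the function values at $\hat x$. Its solution must be a convex combination of the points received. Computation between calls is free. We use two block solvers.

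* The *weak solver* with tolerance $t$ returns $\hat x$ with
$$p^T\big(f(\hat x)-(1+t)a(\hat x)\big)+q^T\big((1-t)b(\hat x)-g(\hat x)\big)\le0,$$
or correctly reports that there is no feasible point.
* The *exact solver* returns a minimizer of $p^T(f(x)-a(x))$ over $\{x\in B: q^Tg(x)\ge q^Tb(x)\}$, or reports that this set is empty. Ties may be broken arbitrarily.

For $\rho=1$ the exact solver solves the block problem of [10]. One call to the exact solver implements the weak solver, and so does one call to the feasibility oracle of [10] when $\rho=1$. Put
$$L=\ln(4\rho/\epsilon),\qquad U=\min\{ML,\ M^2\ln(L/\epsilon)\}.$$
All implied constants below are absolute.

**THEOREM 1** *A deterministic coordinator solves $(VPC_\epsilon)$ with $O(U)$ calls to the weak solver with tolerance $\epsilon/2$.*

**THEOREM 2** *Let $M\ge2$ and $Z=(2+M^{-1}\ln\rho)/\epsilon$. Suppose that a randomized coordinator makes at most $N$ calls to the exact solver and solves every instance of $(VPC_\epsilon)$ with probability at least $2/3$. Then*
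$$N=\Omega\big(U\cdot\min\{1,\ \ln Z/\ln M\}\big).$$
*In particular $N=\Omega(U)$ if $\epsilon\le1/M$ or $\ln\rho\ge M^2$, and $N=\Omega(U/\ln M)$ always. This holds even for feasible instances in which $B$ is a polytope, $f$ and $a$ are affine, and the covering constraints are trivial.*

So data-independence fails already for two constraints, but the dependence on $\rho$ is exponentially weaker than the cutting plane bound suggests. This gain costs a second factor $M$, which cannot be avoided. For $\epsilon\le1/M$ the complexity is determined for every $\rho$. Cutting planes are optimal until $\ln\rho$ reaches order $M\ln(1/\epsilon)$, and beyond that point the complexity is $\Theta(M^2(\ln\ln\rho+\ln(1/\epsilon)))$.

**Main Ideas:** As long as the block solutions cannot be combined into an $\epsilon$-solution, some price vector proves this. The proof survives rounding the prices to a geometric grid with $O(L/\epsilon)^{2M}$ points. We eliminate the grid points by querying centerpoints. This is the centerpoint method of Basu and Oertel [2] for a suitable measure, and a related elimination scheme is used for contraction maps in [4]. With Lebesgue measure the method becomes the classical method of centers of gravity. That gives the term $ML$, which we include for completeness.

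The main contribution is the lower bound. We split the constraints into pairs and hide an ordering of the pairs by the magnitude of their correct prices. The coordinator has to discover this ordering one pair at a time, as in selection sort, which takes order $M^2$ tests. Each test forces a complete binary search for the ratio of the two prices of a pair. If the pair is not the next one in the ordering, the ratio found is a decoy and is useless later. The search within one pair adapts the nested constructions of Nemirovski and Yudin [12] and the string guessing argument of Braun, Guzmán and Pokutta [3].

## 2 Price vectors and cuts

We write $y^+$ and $y^-$ for the positive and negative parts of a vector, so that $y=y^+-y^-$. The vector of all ones is $\mathbf 1$. In Sections 2 and 3 let $d=2M$ and $t=\epsilon/2$, and put
$$c(x)=(a(x),b(x)),\qquad z(x)=\big(f(x)-(1+t)a(x),\ (1-t)b(x)-g(x)\big).$$

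### 2.1 Cuts

Given $y^j\in\mathbb R^d$, we call the weak solver with $(p,q)=(y^j)^+$ and obtain $x_j$. Define
$$z^j_m=\begin{cases}z_m(x_j)&\text{if }y^j_m\ge0,\\ \max\{z_m(x_j),0\}&\text{if }y^j_m<0.\end{cases}\tag{1}$$
Then $z^j\ge z(x_j)$ and
$$(y^j)^Tz^j\le((y^j)^+)^Tz(x_j)\le0.\tag{2}$$

After $N$ calls, the *stopping rule* asks for weights $\lambda_j\ge0$ with sum $1$ such that
$$\sum_{j=1}^N\lambda_j\big(z(x_j)-t\,c(x_j)\big)\le0.\tag{3}$$
The components of $z-tc=(f-(1+\epsilon)a,\ (1-\epsilon)b-g)$ are convex. Hence (3) implies that $\sum_j\lambda_jx_j$ is an $\epsilon$-solution.

### 2.2 Surviving prices

**LEMMA 3** *Suppose that (3) has no solution. Then there is a vector $y^*\ge0$ with $\|y^*\|_1=1$ and the following property. If $\Delta_m\ge0$ for $m\le M$, $\Delta_m\le0$ for $m>M$, and*
$$\sum_{m=1}^d\Big(|\Delta_m|-\frac t4y^*_m\Big)^+\le\frac t{4\rho},\tag{4}$$
*then $(y^*+\Delta)^Tz^j>0$ for all $j\le N$.*

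*Proof.* By the minimax theorem there is a probability vector $y^*$ with $y^{*T}z(x_j)>t\,y^{*T}c(x_j)$ for all $j$. Fix $j$ and write $c=c(x_j)$. Then $y^{*T}z^j>t\,y^{*T}c$ and $y^{*T}c\ge1$.

Since $f,g\ge0$, we have $z^j_m\ge-2c_m$ for $m\le M$ and $z^j_m\le c_m$ for $m>M$. The signs of $\Delta$, condition (4) and $c_m\le\rho$ now give
$$\Delta^Tz^j\ge-2\sum_m|\Delta_m|c_m\ge-\frac t2\,(y^{*T}c+1)\ge-t\,y^{*T}c.\qquad\square$$

## 3 The approximation algorithm

We use two classical facts.

* If $K\subset\mathbb R^d$ is bounded and convex with positive volume, then every closed halfspace containing its center of gravity contains at least a fraction $1/e$ of its volume (Grünbaum [9]).
* If $K\subset\mathbb R^d$ is finite, there is a point of $\mathbb R^d$ such that every closed halfspace containing it contains at least $|K|/(d+1)$ points of $K$ (Rado [14]).

In either case we call this point a *center* of $K$. The algorithm is as follows.

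(1) choose a candidate set $K_0\subset\mathbb R^d$;

(2) **for** $j=1,2,\dots$ **do**

  (2.1) compute a center $y^j$ of $K_{j-1}$;

  (2.2) call the weak solver with $(y^j)^+$, and stop if it reports infeasibility;

  (2.3) if (3) has a solution $\lambda$, return $\sum_i\lambda_ix_i$;

  (2.4) compute $z^j$ by (1) and set $K_j:=\{y\in K_{j-1}:y^Tz^j>0\}$.

By (2), the discarded region $\{y:y^Tz^j\le0\}$ contains the center, so the two facts apply. Suppose that $N$ iterations have been completed without stopping, and let $y^*$ be given by Lemma 3. We bound $N$ for two choices of $K_0$.

### 3.1 A convex candidate set

Let $K_0=\{y:\|y\|_1\le2\}$, which has volume $4^d/d!$. By Lemma 3, $K_N$ contains $y^*+\Delta$ for every $\Delta$ with the prescribed signs and $\|\Delta\|_1\le t/(4\rho)$. These points form a simplex of volume $(t/(4\rho))^d/d!$. In particular the next center is defined. Moreover $(1-1/e)^N\ge(t/(16\rho))^d$, so
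$$N\le3d\ln(32\rho/\epsilon)=O(ML).$$

### 3.2 A geometric grid

For integers $i\ge0$ let $\omega_i=((1+t/4)^i-1)/(d\rho)$. Put $J=d\lceil1+(8/t)\ln(1+\rho)\rceil$ and
$$K_0=\{(\omega_{i_1},\dots,\omega_{i_d}):\ i_1+\dots+i_d\le J\}.$$
Then $|K_0|=\binom{J+d}d\le(e(1+J/d))^d$, so $\ln|K_0|=O(M\ln(L/\epsilon))$.

Round $y^*_m$ to the grid, upwards for $m\le M$ and downwards for $m>M$. If $\omega_i\le y_m^*<\omega_{i+1}$, the rounding error is at most
$$\omega_{i+1}-\omega_i=\frac t4\Big(\omega_i+\frac1{d\rho}\Big)\le\frac t4y_m^*+\frac t{4d\rho}.$$
Thus (4) holds. The index of the rounded value is at most $1+(8/t)\ln(1+d\rho y_m^*)$. By concavity of the logarithm these indices sum to at most $J$. So the rounded vector lies in $K_0$, and by Lemma 3 it lies in $K_N$. Therefore $1\le|K_N|\le(1-\frac1{d+1})^N|K_0|$, and
$$N\le(d+1)\ln|K_0|=O(M^2\ln(L/\epsilon)).$$

Choosing the candidate set with the smaller bound proves Theorem 1. $\square$

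## 4 The hard instances

From now on $g=b=\mathbf 1$, so the exact solver minimizes $p^T(f-a)$ over all of $B$. Let $n=\lfloor M/2\rfloor$ and group the packing constraints into pairs $1,\dots,n$. If $M$ is odd, the last constraint is $1\le1$ and is ignored. The two prices of pair $k$ are $u_k$ and $v_k$. We identify a vector $h$ with the linear form $h(p)=p^Th$.

### 4.1 One pair of constraints

Fix $X\ge12$ and $\delta\in(0,1)$, and set
$$D=\lfloor\log_3(X/(4\delta))\rfloor,\qquad\gamma=\delta^2e^{-X}.$$
Then $D\ge1$, $D=\Omega(\ln(X/\delta))$ and $X3^{-D}\ge4\delta$.

To each binary string $s$ of length $|s|\le D$ we assign a closed interval $I_s$. The empty string receives $[0,X]$, and $I_{s0}$, $I_{s1}$ are the left and right thirds of $I_s$. Define weights by $w_1=1$ and $w_{l+1}=w_l/(3\exp(X3^{-l}))$. For $l\le D$,
$$1\ge w_l\ge3^{-D}e^{-X/2}\ge\frac{4\delta}Xe^{-X/2}\ge\frac{2\gamma}\delta.\tag{5}$$

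For $|s|<D$ write $I_s=[\alpha,\alpha+3\xi]$ and define
$$\ell_{s0}(u,v)=w_{|s|+1}(u-e^{\alpha+\xi}v),\qquad\ell_{s1}(u,v)=w_{|s|+1}(e^{\alpha+2\xi}v-u),$$
$$G_s=\max\{\ell_{s0},\ell_{s1}\}.$$
In each form $\ell_s$, the coefficient of $u$ has absolute value at most $1$ and that of $v$ at most $e^X$.

**LEMMA 4** *Let $u,v\ge0$.*

*(a) If $s$ is a prefix of $s'$ and $|s'|<D$, then $G_{s'}(u,v)\le G_s(u,v)$.*

*(b) If $|s|<D$, then $G_s(u,v)\ge\gamma(u+v)$.*

*(c) Let $|s^*|=D$, let $r$ be the midpoint of $I_{s^*}$, and let $u=e^rv$. Then every nonempty prefix $s$ of $s^*$ satisfies*
$$\ell_s^-(u,v)-(1+\delta)\ell_s^+(u,v)\ge2\gamma v,$$
*where $\ell_s^\pm$ are the positive and negative parts of the coefficient vector.*

*Proof.* For (a) and (b) let $I_s=[\alpha,\alpha+3\xi]$, so that $\xi=X3^{-|s|-1}\ge4\delta$. Put $\zeta=e^\xi$ and $\mu=G_s(u,v)/w_{|s|+1}$. A maximum is at least the average, so
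$$\mu\ge\tfrac12e^\alpha\zeta(\zeta-1)v.\tag{6}$$

(a) It suffices to treat $|s'|=|s|+1$. Since $I_{s'}\subset I_s$,
$$\frac{G_{s'}(u,v)}{w_{|s|+2}}\le\max\{u-e^\alpha v,\ e^\alpha\zeta^3v-u\}\le\mu+e^\alpha\zeta^2(\zeta-1)v\le3\zeta\mu,$$
where the last step uses (6). The claim follows from $3\zeta w_{|s|+2}=w_{|s|+1}$.

(b) By (6) and $\zeta-1\ge\xi$ we have $v\le e^\alpha\zeta v\le2\mu/\xi$. Also $u\le\mu+e^\alpha\zeta v$. Hence $u+v\le(1+4/\xi)\mu\le2\mu/\delta$. Now apply (5).

(c) The point $r$ lies in $I_s$, at distance at least $2\delta$ from both endpoints. If $s$ ends in $0$, then $\ell_s=w_{|s|}(u-e^\tau v)$, where $\tau$ is the right endpoint. If $s$ ends in $1$, then $\ell_s=w_{|s|}(e^\tau v-u)$, where $\tau$ is the left endpoint. In both cases $\ell_s^-(u,v)\ge e^{2\delta}\ell_s^+(u,v)$ and $\ell_s^+(u,v)\ge w_{|s|}v$. So the difference in question is at least $\delta w_{|s|}v\ge2\gamma v$. $\square$

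### 4.2 Stages and decoys

Take $\delta=\epsilon$ and an integer $S$ with $1\le S\le\lceil n/2\rceil$. Put
$$\eta=\frac\gamma{2n},\qquad\Gamma=\frac{4e^X}\eta=\frac{8ne^{2X}}{\epsilon^2},\qquad W_i=\Gamma^{2S+1-i}.$$

Choose a uniformly random sequence $\sigma_1,\dots,\sigma_S$ of distinct pairs. Independently, choose uniform strings $s(i,k)\in\{0,1\}^D$ for all $i\le S$ and $k\le n$. The pairs that take part in *stage* $i$ are
$$R_i=\{1,\dots,n\}\setminus\{\sigma_1,\dots,\sigma_{i-1}\}.$$
Note that $|R_i|\ge n/2$. For a set $R$ of pairs let $P(R)=\sum_{k\in R}(u_k+v_k)$. For $k\in R_i$ and $1\le|s|\le D$ define
$$h_{i,k,s}(p)=W_i\big[\ell_s(u_k,v_k)-\eta P(R_i\setminus\{k\})\big],$$
$$h_{i,k,*}(p)=W_i\big[\gamma(u_k+v_k)-\eta P(R_i\setminus\{k\})\big].$$
These forms depend on the random choices only through $R_i$. The *columns* of the instance are:

* $h_{i,k,s}$, for $i\le S$, $k\in R_i$ and every nonempty prefix $s$ of $s(i,k)$;
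* the *closing columns* $h_{i,k,*}$, for $i\le S$ and $k\in R_i\setminus\{\sigma_i\}$;
* the zero column.

Let $B$ be the convex hull of the points $x_h=(\mathbf 1+h^-,\mathbf 1+h^+)$, where $h$ ranges over the columns. Let $f$ and $a$ be the projections onto the first and second half. The point $x_0$ is feasible. All values of $a$ lie between $1$ and $1+W_1e^X\le\Gamma^{3S}$.

Since $a(x_h)-f(x_h)=h$, the exact solver must maximize $h(p)$. To break ties, order the labels $(i,k,s)$ by stage, then by the length of $s$, then by $k$, then lexicographically. Here $*$ has length $D+1$, and the zero column comes last. One labelled form *beats* another at $p$ if it has a larger value, or the same value and an earlier label. The solver returns $x_h$ for the column $h$ that beats all others.

**LEMMA 5** *No convex combination of the points $x_h$ with $h\ne0$ is an $\epsilon$-solution.*

*Proof.* Let $r_i$ be the midpoint of $I_{s(i,\sigma_i)}$. Define $p^*$ by $v_{\sigma_i}=\Gamma^{-i}$ and $u_{\sigma_i}=e^{r_i}\Gamma^{-i}$, with all other prices zero. Then $\|p^*\|_1\le2e^X/(\Gamma-1)\le1$.

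Let $h$ be a column of stage $i$ and pair $k$. We claim that
$$h^-(p^*)-(1+\epsilon)h^+(p^*)\ge\tfrac12\eta W_i\Gamma^{-i}.\tag{7}$$
If $k=\sigma_i$, this follows from Lemma 4(c), because the term containing $P$ only increases $h^-$. If $k\ne\sigma_i$, then $v_k\le\Gamma^{-i-1}$ and $u_k\le e^X\Gamma^{-i-1}$. Hence
$$h^+(p^*)\le W_ie^X\Gamma^{-i-1}=\tfrac14\eta W_i\Gamma^{-i}.$$
On the other hand $\sigma_i\in R_i\setminus\{k\}$, so $h^-(p^*)\ge\eta W_i\Gamma^{-i}$. This proves (7).

The right side of (7) is at least $\eta\Gamma/2=2e^X>\epsilon\|p^*\|_1$. Thus $p^{*T}f(x_h)>(1+\epsilon)p^{*T}a(x_h)$ for every $h\neq 0$. This inequality is preserved by convex combinations. $\square$

## 5 Analysis of the hard instances

### 5.1 Simulating the block solver

We answer the calls while reading the random data only when needed. The simulation has a current stage $i$, initially $1$, and knows $R_i$ and all columns of earlier stages. For each $k\in R_i$ it has read a prefix $s_k$ of $s(i,k)$, which is empty when the stage begins.

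A *probe* of $k$ reads the next bit of $s(i,k)$. When the last bit has been read, $k$ is *finished*, and we also read whether $k=\sigma_i$. If so, the stage ends: we read its remaining bits without counting them as probes, and pass to stage $i+1$.

The *known* columns are those of earlier stages, the columns $h_{i,k,s}$ for nonempty prefixes $s$ of $s_k$, and the closing columns of the finished pairs. The *candidates* are the forms $h_{i,k,s_k0}$ and $h_{i,k,s_k1}$ for the unfinished pairs $k$.

**LEMMA 6** *Suppose that stage $S$ has not ended, and let $p\ge0$. Every column that is neither known nor a candidate is beaten at $p$ by a known column or a candidate.*

*Proof.* First consider such a column in the current stage $i$. It belongs to an unfinished pair $k$, and the better of the two candidates of $k$ has value
$$W_i\big[G_{s_k}(u_k,v_k)-\eta P(R_i\setminus\{k\})\big].$$
By Lemma 4(a), this is at least $h_{i,k,s}(p)$ for every proper extension $s$ of $s_k$. By Lemma 4(b), it is at least $h_{i,k,*}(p)$. The candidate also has the earlier label, so it beats the column.

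It remains to treat later stages and the zero column. Choose $k\in R_i$ with $u_k+v_k\ge P(R_i)/n$. Then
$$h_{i,k,*}(p)\ge W_i(\gamma/n-\eta)P(R_i)=\eta W_iP(R_i).$$
If $k$ is finished, this is the value of a known column. Otherwise a candidate of $k$ has at least this value. The zero column and all columns of later stages have later labels, and their values are at most $W_{i+1}e^XP(R_i)\le\eta W_iP(R_i)$. $\square$

**THEOREM 7** *If a randomized coordinator makes at most $N\le nSD/1024$ calls on the random instance, it receives $x_0$ with probability at most $1/4$.*

*Proof.* We may fix the coins of the coordinator. To answer a call with prices $p$, find the best form among the known columns and the candidates.

* If it is a known column, return it.
* If it is a candidate $h_{i,k,s_k\beta}$, probe $k$. If the bit read is $\beta$, call the probe a *match* and return the candidate, which is then a column. Otherwise repeat with the updated state.

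By Lemma 6 these are exactly the answers of the solver. Once stage $S$ has ended, the instance is known and we answer directly. Only then can $x_0$ be returned.

Conditional on everything read before it, a probe is a match with probability $1/2$. Each call contains at most one match. So the number $Q$ of probes made during the calls satisfies
$$\mathbb E\,Q\le2N.\tag{8}$$

After the coordinator stops, continue probing in a fixed order until all stages have ended. Let $T_i$ be the number of pairs finished by probes in stage $i$. The known columns and candidates do not depend on $\sigma_i$, except through the fact that the pairs finished so far differ from it. Hence, throughout stage $i$, the pair $\sigma_i$ is conditionally uniform among the unfinished pairs. It follows that $T_i$ is uniform on $\{1,\dots,|R_i|\}$, and $\Pr[T_i\le n/32]\le1/16$.

By Markov's inequality, with probability at least $7/8$ fewer than $S/2$ stages have $T_i\le n/32$. In that event $\sum_iT_i\ge nS/64$. If $x_0$ is returned, then $Q\ge D\sum_iT_i$. By (8), this has probability at most
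$$\frac18+\Pr\Big[Q\ge\frac{nSD}{64}\Big]\le\frac18+\frac{128N}{nSD}\le\frac14.\qquad\square$$

### 5.2 Constant right-hand sides

For small $\rho$ we need a packing version of the classical bound for convex minimization [3, 12]. It follows from the same tools.

**LEMMA 8** *The coordinator of Theorem 2 needs $N=\Omega(M\ln(2/\epsilon))$ calls, even if $\rho=1$.*

*Proof.* Let $a=\mathbf 1$ and $f(x)=x$, and let $B$ be the convex hull of a set of nonnegative columns. This set contains the closing columns $\varphi_{k,*}(p)=n(u_k+v_k)$, whose average is feasible. An $\epsilon$-solution gives weight less than $2/n$ to each of them.

Put $X=12$ and $\delta=2e^{18}\sqrt\epsilon$. If $\delta\ge1$, use no further columns. Then $n/2$ calls are necessary, which suffices because $\epsilon$ is bounded below by a constant.

If $\delta<1$, use Section 4.1 with these parameters. Choose independent uniform strings $s(k)\in\{0,1\}^D$. For each nonempty prefix $s$ of $s(k)$, add the nonnegative column
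$$\varphi_{k,s}(p)=n\big[u_k+v_k-e^{-X}\ell_s(u_k,v_k)\big].$$
The solver minimizes $\varphi(p)$, with ties broken as before.

Define $p^*$ by $u_k+v_k=1/n$ and $u_k/v_k=e^{r_k}$, where $r_k$ is the midpoint of $I_{s(k)}$. Then $\|p^*\|_1=1$, $\varphi_{k,*}(p^*)=1$ and $v_k\ge e^{-X}/(2n)$. Lemma 4(c) gives
$$\varphi_{k,s}(p^*)\ge1+\gamma e^{-2X}=1+4\epsilon.$$
So an $\epsilon$-solution puts weight at least $1/2$ on closing columns, and therefore uses at least $n/4$ of them.

Run the simulation of Section 5.1 with one stage and no distinguished pair. By Lemma 4(a) and (b), the longer columns and the closing column of an unfinished pair are beaten by one of its candidates. Hence a closing column is returned only after its pair is finished, and (8) holds as before. A successful run makes at least $nD/4$ probes, so $2N\ge\frac23\cdot\frac{nD}4$. Finally, $D=\Omega(\ln(12/\delta))=\Omega(\ln(2/\epsilon))$. $\square$

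### 5.3 Choice of the parameters

*Proof of Theorem 2.* It suffices to find $\Lambda=\Omega(\ln Z)$ such that
$$N=\Omega\big(U\Lambda/(\Lambda+\ln M)\big).\tag{9}$$
Let $\kappa=12+\ln(M/\epsilon)$, so that $L\le\ln\rho+\kappa$.

*Case 1: $\ln\rho<12\kappa$.* Take $\Lambda=\ln(2/\epsilon)$. Then $U\le13M\kappa=O(M(\Lambda+\ln M))$, and Lemma 8 gives (9). Also $M^{-1}\ln\rho=O(\Lambda)$, so $\ln Z=O(\Lambda)$.

*Case 2: $\ln\rho\ge12\kappa$.* Take
$$S=\min\Big\{\Big\lceil\frac n2\Big\rceil,\Big\lfloor\frac{\ln\rho}{12\kappa}\Big\rfloor\Big\},\qquad X=\frac{\ln\rho}{12S}\ge\kappa,\qquad\Lambda=\ln\frac X\epsilon.$$
Since $S\le M$, we have $Z\le13X/\epsilon$, so $\ln Z=O(\Lambda)$. Furthermore $\ln\Gamma\le2X+2\ln(2M/\epsilon)\le4X$, which gives $\Gamma^{3S}\le\rho$. The instances of Section 4.2 are therefore admissible. They are feasible, and by Lemma 5 a successful run must receive $x_0$. Theorem 7 yields
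$$N>nSD/1024=\Omega(MS\Lambda).$$

It remains to check that $U=O(MS(\Lambda+\ln M))$. If $S=\lceil n/2\rceil$, then $L\le13MX$, and the claim follows from $U\le M^2\ln(13MX/\epsilon)$. Otherwise $\ln\rho\le24\kappa S$, so $U\le ML\le25MS\kappa$, and $\kappa=O(\Lambda+\ln M)$. This proves (9). $\square$

**Remark:** In Case 2 it is just as hard to decide whether a solution exists. Deleting the zero column gives an instance with no $\epsilon$-solution, and the solver's answers on the two instances agree until $x_0$ is returned.

## 6 Concluding Remarks

We have determined the coordination complexity of mixed packing and covering with variable right-hand sides when $\epsilon\le1/M$ or $\ln\rho\ge M^2$. For the remaining parameters a gap of at most $O(\ln M)$ is left.

Two further questions are open. The grid of Section 3.2 has exponentially many points in $M$, and we do not know whether $O(M^2\ln(L/\epsilon))$ calls can be achieved with polynomial coordination overhead. Also, Theorem 2 concerns Lagrangian block solvers, in which both sides of a constraint carry the same price. It does not cover solvers that price $f_m$ and $a_m$ separately, or solvers that minimize the ratio $p^Tf/p^Ta$.
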